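# Contraction Without Self-Loops: Why No Choice of Scores Finds Normalized Cuts in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Jenner, Fita Sanmartín and Hamprecht generalized Karger's algorithm by letting the contraction probabilities depend arbitrarily on the current weighted graph, from which self-loops are deleted. They proved that continuous or local choices cannot find normalized cuts efficiently, and asked whether this extends to a wider class. We show that it extends to their entire framework. For every such algorithm and every even $n\ge4$, there is a planar $n$-vertex graph with $O(n)$-bit weights on which it finds a normalized cut with probability $O(n^{3/2}2^{-n})$. This is within a polynomial factor of blind guessing. If the algorithm uses no seeds and respects graph automorphisms, as all local ones do, then even approximation within any fixed factor below $33/32$ has exponentially low probability, on explicit graphs with weights $O(n)$. Both results depend on the deletion of self-loops. We also determine how much extra information has to survive the first contraction for a $(1+\varepsilon)$-approximation with probability $1/2$: for even $n$ and $0\le\varepsilon\le1$, it is $\min\{n,\frac12\log_2(1/\varepsilon)\}\pm O(\log n)$ bits.

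## 1. Introduction

Karger's algorithm [2] finds a global minimum cut with inverse polynomial probability by contracting random edges. In image segmentation and clustering, the more useful objectives are the $s$-$t$-mincut and the normalized cut [3]. It is natural to try to reach these by changing the probabilities with which edges are chosen.

Jenner, Fita Sanmartín and Hamprecht [1] formalized this idea as *general contraction algorithms*, which score the edges by an arbitrary function of the current graph. For both objectives, they proved exponentially low success probabilities when the scores are *continuous* or *local*. For $s$-$t$-mincuts some restriction is necessary, because an unrestricted score can compute an optimal cut and protect it.

Their work leaves two questions about normalized cuts. They ask whether the impossibility results hold for a wider class of algorithms. They also point out that their inapproximability argument for $s$-$t$-mincuts does not carry over to normalized cuts.

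In Section 3, we address both questions. For exact normalized cuts, no restriction on the scores is needed. The result is unconditional and covers scores that solve NP-hard problems. Such a score knows the optimal cut at the first step, but on our graphs every useful first contraction erases almost all information about it. We then rule out approximation within any factor below $33/32$ for a class that contains all local algorithms.

In Section 4, we show that the first result is essentially the strongest that can be derived from a single contraction. We allow an algorithm to carry $b$ extra bits past that contraction and determine its optimal success probability up to a factor $O(n^3)$.

**Related work.** The closest results are Theorems 2 and 3 of [1]. For normalized cuts, their proofs give the bound $O(2^{-n})$ for continuous algorithms and $(117/118)^{(n-2)/72}$ for local ones. The second bound uses unweighted graphs, whereas our graphs are weighted. For successful extensions of random contraction to other problems, see [11].

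It is well known that coarsening has to track vertex weights to preserve the normalized cut objective, and multilevel methods do so [4]. Our point is that no choice of edges can replace this bookkeeping.

The connection between normalized cuts and number partitioning comes from Papadimitriou's NP-hardness proof in [3]. The erratic dependence of good partitions on the input is studied in [6, 7], and our moment calculation is a crude version of those in [5]. We also use Yao's averaging principle [9] and the classical fact that $O(\varepsilon^{-1/2})$ lines approximate a planar convex body [8].

## 2. Background

Graphs $G=(V,E,w)$ are undirected and connected, with positive weights and no self-loops, and $n=|V|$. We write $w(A,B)=\sum_{u\in A,v\in B}w_{uv}$ and call $\operatorname{vol}(A)=w(A,V)$ the *volume* of $A$.

A **normalized cut** is a partition $(A,B)$ of $V$ into non-empty sets that minimizes

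$$
\operatorname{ncut}(A,B)=\frac{w(A,B)}{\operatorname{vol}(A)}+\frac{w(A,B)}{\operatorname{vol}(B)}
=\frac{w(A,B)\operatorname{vol}(V)}{\operatorname{vol}(A)\operatorname{vol}(B)}. \tag{1}
$$

A cut is **$\alpha$-minimal** if its ncut value is at most $\alpha$ times the minimum. The **distance** between two cuts is the smallest number of vertices that must change sides to turn one into the other. Cuts are unordered, so the distance never exceeds $n/2$.

We use Hoeffding's inequality [10] in the following form. For independent uniform signs $\xi_1,\dots,\xi_N\in\{\pm1\}$ and $\delta\ge0$,

$$
\Pr\Big[\sum_j\xi_j\ge2\delta N\Big]\le e^{-2\delta^2N}. \tag{2}
$$

### 2.1 General contraction algorithms

The contraction $G/e$ merges the endpoints of $e$, deletes $e$, and combines parallel edges by adding their weights.

A *general contraction algorithm* [1] is given by non-negative scores $\mathcal W(e;A)$, where $A$ is the weighted adjacency matrix of the current graph. As long as there are more than two vertices, it samples an edge in proportion to its score and contracts it. The scores may optionally depend on two seed vertices. The vertices may be renumbered after a contraction by any rule that does not consult the deleted weights.

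The last two vertices define a cut, which is evaluated in the input graph. The cuts that can be reached by contractions are exactly those with two connected sides.

A cut that survives the contraction of $e$ keeps its weight. However, the side containing the merged vertex loses $2w_e$ of its volume. This loss is irrelevant for minimum cuts and $s$-$t$-mincuts, but it changes (1).

## 3. Impossibility results

Our first result holds for a class that is much larger than the one in [1].

**Definition 1.** A *$b$-bit algorithm* takes a graph with numbered vertices and runs in two stages.

1. The first stage reads $G$. It chooses an edge $e$ and a *note* in $\{0,1\}^b$.
2. The second stage receives $G/e$ with the original vertex numbers, the endpoints of $e$, and the note. It contracts $G/e$ to two vertices in any way it likes.

Both stages have unlimited computing power and memory, and they may share random bits.

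Every general contraction algorithm without seeds is a $0$-bit algorithm. This remains true if its scores may also use the sizes or the members of the merged vertices. Two seeds, even if chosen with full knowledge of the optimal cut, fit into a note of $2\lceil\log_2n\rceil$ bits.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $n\ge4$ be even and $\varepsilon\ge0$. For every $b$-bit algorithm, there is an $n$-vertex graph on which it returns a $(1+\varepsilon)$-minimal cut with probability at most*

$$
C\,2^b\left(n^{3/2}2^{-n}+n^3\sqrt\varepsilon\right).
$$

*The graph is planar, and its weights are integers of size at most $3n2^n$ that lie within a factor $3$ of each other.*

Taking $b=\varepsilon=0$ gives the bound $O(n^{3/2}2^{-n})$ for every general contraction algorithm. Supplying seeds raises it by a factor $O(n^2)$ at most.

Complete proofs of all results are in the appendix. For Theorem 1, we use a *book*. It consists of two hubs $p,q$ joined by an edge of weight $z$, and of items $v_1,\dots,v_{n-2}$, where $v_i$ is joined to each hub with weight $a_i$. If $z$ is smaller than every $a_i$ and the $a_i$ can be split into two groups with equal sums, then these splits are the normalized cuts.

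The hub edge crosses all of these cuts, so the algorithm has to begin by merging some $v_i$ into a hub. Afterwards it sees only $z+a_i$, and a random $z$ hides $a_i$. Up to a polynomial factor, there are $2^n$ splits that are optimal for some value of the hidden weight. The note and the choice of the edge convey only $b+O(\log n)$ bits about which one is correct.

The same argument shows that a single run does not even resemble a normalized cut.

**Corollary 2.** *Let $n\ge4$ be even and $0<\delta\le\frac12$. For every $b$-bit algorithm, there is a graph as in Theorem 1 on which the output is within distance $(\frac12-\delta)n$ of some normalized cut with probability at most $C\,2^bn^{3/2}e^{-2\delta^2n}$.*

The bound of Theorem 1 is exponentially small only when $\varepsilon$ is. Our second result gives a constant gap with small weights, under a mild assumption on the scores.

**Definition 2.** A general contraction algorithm without seeds is *symmetric* if two edges receive the same score whenever a weight-preserving automorphism of the current graph maps one to the other.

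Any score that ignores the numbering of the vertices is symmetric, however global or discontinuous it is. The local algorithms of [1] are symmetric as well. They give equal scores to edges with isomorphic neighborhoods, and an automorphism provides such an isomorphism.

For $N\ge1$, let $T_N$ be the following graph on $n=N+5$ vertices. Two hubs $p,q$ are joined by a path $p,u_1,u_2,u_3,q$ whose four edges have weight $2N$. In addition, $N$ items are each joined to both hubs with weight $1$.

**Theorem 3.** *Let $1\le\alpha<33/32$ and $\delta=1-\frac12\sqrt{100-99/\alpha}>0$. On $T_N$, every symmetric algorithm returns an $\alpha$-minimal cut with probability at most $2e^{-2\delta^2N}$. It returns a normalized cut with probability at most $2^{1-N}$.*

The three heavy vertices $u_j$ cannot be split evenly, so a good cut compensates by placing most items on the lighter side. But as long as the hubs are separate, every contracted version of $T_N$ has a reflection that exchanges them. The graph keeps no record of where the earlier items went, and each item joins a hub by a fair coin flip.

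## 4. A matching algorithm

If self-loops are kept with their exact weights, the objective survives every contraction. An unrestricted score can then always find a normalized cut. We now ask how much of the deleted weight is needed after the first step.

**Theorem 4.** *Let $n\ge3$, $0\le\varepsilon\le1$ and $\ell=\min\{2^{n-2},5/\sqrt\varepsilon\}$. There is a $b$-bit algorithm that returns a $(1+\varepsilon)$-minimal cut of every $n$-vertex graph with probability at least $1/\lceil2^{-b}\ell\rceil$.*

Up to a factor common to all cuts, the reciprocal of (1) is an affine function of the deleted weight. The best value is therefore a convex function of that weight, and few cuts suffice to approximate it everywhere. The second stage lists these cuts and the note points into the list. The algorithm is not efficient; its purpose is to show the limit of Theorem 1.

**Corollary 5.** *For even $n\ge4$ and $0\le\varepsilon\le1$, the best worst-case probability with which a $b$-bit algorithm returns a $(1+\varepsilon)$-minimal cut lies between $P/10$ and $2Cn^3P$, where*

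$$
P=\min\left\{1,\;2^b\max\{2^{-n},\sqrt\varepsilon\}\right\}.
$$

*In particular, the shortest note that allows success probability $1/2$ has $\min\{n,\frac12\log_2(1/\varepsilon)\}\pm O(\log n)$ bits.*

## 5. Conclusion

Within the framework of [1], the two cut problems behave differently. Unrestricted scores solve the $s$-$t$-mincut problem. For normalized cuts, their worst-case success probability exceeds that of guessing by at most a polynomial factor. An extension of Karger's algorithm that aims at exact normalized cuts therefore needs more state than the contracted graph without self-loops.

Two questions remain open. We do not know the largest constant that can replace $33/32$ in Theorem 3. We also do not know whether a constant gap holds for general contraction algorithms that are not symmetric. By Theorem 4 with $b=0$, a proof of such a gap would have to use more than the information lost in the first contraction.

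## References

[1] E. Jenner, E. Fita Sanmartín, F. A. Hamprecht. Extensions of Karger's algorithm: Why they fail in theory and how they are useful in practice. *ICCV*, 2021. arXiv:2110.02750.

[2] D. R. Karger. Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm. *SODA*, 1993.

[3] J. Shi, J. Malik. Normalized cuts and image segmentation. *IEEE TPAMI* 22, 2000.

[4] I. S. Dhillon, Y. Guan, B. Kulis. Weighted graph cuts without eigenvectors: A multilevel approach. *IEEE TPAMI* 29, 2007.

[5] C. Borgs, J. Chayes, B. Pittel. Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures & Algorithms* 19, 2001.

[6] S. Mertens. Random costs in combinatorial optimization. *Physical Review Letters* 84, 2000.

[7] R. Mallarapu, M. Sellke. Strong low degree hardness for the number partitioning problem. arXiv:2505.20607, 2025.

[8] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10, 1974.

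[9] A. C. Yao. Probabilistic computations: Toward a unified measure of complexity. *FOCS*, 1977.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.

[11] K. Chandrasekaran, C. Chekuri, W. Zhu. A polymatroidal perspective on random contraction. arXiv:2609.04521, 2026.

## Appendix

## A. Proofs for $b$-bit algorithms

We first describe the good cuts of a book and count the books that have such cuts. We then bound the number of books on which one algorithm can succeed.

Let $N=n-2\ge2$ be even and let $M\ge1$ be an integer. An *instance* is a book with

$$
a\in\{2M+1,\dots,3M\}^N,\qquad z\in\{M+1,\dots,2M\}.
$$

There are $M^{N+1}$ instances. Each is planar and has weights within a factor $3$ of each other.

The cuts that separate the hubs correspond bijectively to sign vectors $\sigma\in\{\pm1\}^N$, where $\sigma_i=1$ means that $v_i$ lies with $p$. We call such a cut *perfect* if $\sigma\cdot a=0$, and we call an instance *solvable* if it has a perfect cut.

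**Lemma 6.** *If $\varepsilon\le(6nM)^{-2}$, the $(1+\varepsilon)$-minimal cuts of a solvable instance are exactly its perfect cuts.*

*Proof.* Let $D=z+2\sum_ia_i$. Then $\operatorname{vol}(V)=2D$ and $2<D\le6nM$, so $\varepsilon\le D^{-2}$.

The cut $\sigma$ has weight $z+\sum_ia_i=(D+z)/2$, and its sides have volumes $D\pm\sigma\cdot a$. By (1),

$$
\operatorname{ncut}(\sigma)=\frac{1+z/D}{1-(\sigma\cdot a)^2/D^2}.
$$

Perfect cuts have value $1+z/D$. For every other $\sigma$, the number $\sigma\cdot a$ is a non-zero integer, so the value is larger by a factor of at least $1/(1-D^{-2})>1+D^{-2}$.

If a cut does not separate the hubs, one side is a non-empty set $U$ of items. The weight of the cut is then $\operatorname{vol}(U)\ge2(z+1)$, and its value is

$$
1+\frac{\operatorname{vol}(U)}{2D-\operatorname{vol}(U)}\ge1+\frac{z+1}{D}.
$$

This exceeds $1+z/D$ by a factor of at least $1+1/(D+z)$, which is larger than $1+D^{-2}$ because $D+z<2D<D^2$. ∎

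**Lemma 7.** *The fraction $\rho$ of solvable instances is positive and satisfies*

$$
\frac1{\rho M}\le56\sqrt N\,2^{-N}+\frac{784N}{M}.
$$

*Proof.* Choose $a$ uniformly at random and let $Z$ be the number of perfect $\sigma$ with $\sigma_1=1$.

For the first moment, choose $\sigma\in\{\pm1\}^N$ uniformly and independently of $a$. Write $\sigma\cdot a=X+X'$, where $X$ is the sum of the first $N/2$ terms. The variables $X$ and $X'$ are independent, identically distributed and symmetric about zero. Hence

$$
\Pr[\sigma\cdot a=0]=\sum_x\Pr[X=x]^2.
$$

Since $\mathbb EX^2\le9M^2N/2$, Chebyshev's inequality gives $|X|\le3M\sqrt N$ with probability at least $1/2$. This range contains at most $7M\sqrt N$ integers. By Cauchy–Schwarz, the sum above is at least $1/(28M\sqrt N)$. Therefore

$$
\mathbb EZ\ge\frac{2^{N-1}}{28M\sqrt N}.
$$

For the second moment, take $\sigma\ne\tau$ with $\sigma_1=\tau_1=1$, and an index $j$ with $\sigma_j\ne\tau_j$. Once the other coordinates of $a$ are fixed, the equations $\sigma\cdot a=\tau\cdot a=0$ determine both $a_1$ and $a_j$. They thus hold with probability at most $M^{-2}$, and $\mathbb E[Z(Z-1)]\le4^{N-1}/M^2$.

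Finally, $\rho=\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2$, which gives

$$
\frac1\rho\le\frac1{\mathbb EZ}+\frac{\mathbb E[Z(Z-1)]}{(\mathbb EZ)^2}\le56M\sqrt N\,2^{-N}+784N. \qquad∎
$$

*Proof of Theorem 1.* We take $C=40000$. If $6n\sqrt\varepsilon>1$, the claimed bound exceeds $1$ and any instance with $M=1$ will do. Otherwise, set

$$
M=\min\left\{n2^n,\left\lfloor\frac1{6n\sqrt\varepsilon}\right\rfloor\right\}\ge1,
$$

with $M=n2^n$ if $\varepsilon=0$. Then all weights are at most $3n2^n$, Lemma 6 applies, and

$$
\frac1M\le\frac1{n2^n}+12n\sqrt\varepsilon. \tag{3}
$$

Fix all random bits, so that both stages are deterministic. We count the instances on which the output is perfect.

If the first edge is $\{p,q\}$, the output does not separate the hubs and is not perfect. Suppose instead that the first edge $e$ joins $v_i$ to a hub. There are $2N$ such edges. For fixed $e$, knowing $G/e$ is equivalent to knowing

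$$
(a_j)_{j\ne i}\quad\text{and}\quad z+a_i.
$$

These data take at most $M^{N-1}\cdot2M$ values. So there are at most $4N2^bM^N$ triples $(e,G/e,\text{note})$ of this kind, and each triple determines one output.

Each triple accounts for at most one instance with a perfect output. Indeed, if its output is $\sigma$, then $\sigma\cdot a=0$ forces

$$
a_i=-\sigma_i\sum_{j\ne i}\sigma_ja_j,
$$

and $z$ is then determined by $z+a_i$. Hence the algorithm succeeds on at most $4N2^bM^N$ of the $\rho M^{N+1}$ solvable instances.

We now average over the random bits. By Lemma 7 and (3), the mean success probability over the solvable instances is at most

$$
\frac{4N2^b}{\rho M}
\le2^b\left(896\,n^{3/2}2^{-n}+3136\,n2^{-n}+37632\,n^3\sqrt\varepsilon\right). \tag{4}
$$

On at least one solvable instance, the success probability is no larger than this mean. ∎

*Proof of Corollary 2.* Take $M=n2^n$. By Lemma 6, the normalized cuts of a solvable instance are its perfect cuts. By (2), the number of cuts within distance $(\frac12-\delta)n$ of a given cut is at most

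$$
\sum_{j\le(1/2-\delta)n}\binom nj\le2^ne^{-2\delta^2n}=:L.
$$

Fix the random bits again. We count the instances that have a perfect cut within this distance of the output.

If the first edge joins an item to a hub, each of the at most $4N2^bM^N$ triples has at most $L$ nearby cuts. As before, each of these cuts is perfect for at most one instance that is consistent with the triple.

If the first edge is $\{p,q\}$, the contracted graph is a star, so the output cuts off a single item. At most $NL$ cuts are near one of these $N$ outputs. Each of them is perfect for at most $M^N$ instances, because $\sigma\cdot a=0$ determines $a_1$.

In total, there are at most $5N2^bM^NL$ such instances. After averaging, the mean probability over solvable instances is at most $\frac54L$ times the bound (4) with $\varepsilon=0$. This is at most $5040\cdot2^bn^{3/2}e^{-2\delta^2n}$. ∎

## B. Proofs for symmetric algorithms

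*Proof of Theorem 3.* In $T_N$, each hub has volume $3N$, each $u_j$ has volume $4N$, and each item has volume $2$. The total volume is $20N$. We prove two statements.

**1. Every $\alpha$-minimal cut separates the hubs and has at least $(\frac12+\delta)N$ items on one side.**

We distinguish cuts by the edges of the heavy path that they cross.

- *No path edge.* One side consists only of items. Its volume equals the weight of the cut, so the value exceeds $1$.
- *At least two path edges.* The weight is at least $4N$ and the product of the volumes is at most $100N^2$. By (1), the value is at least $4/5$.
- *Exactly one path edge, incident to a hub.* The hubs are separated and the weight is $3N$. The side of that hub has volume at most $5N$, so the value is at least $60/(5\cdot15)=4/5$.
- *Exactly one path edge, not incident to a hub.* The hubs are separated and the weight is $3N$. Let $\kappa N$ be the number of items on the side that contains only one $u_j$. The volumes are $(7+2\kappa)N$ and $(13-2\kappa)N$, so the value is

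$$
\frac{60}{100-(3-2\kappa)^2}.
$$

The minimum is therefore $20/33$, attained in the last case with $\kappa=1$. An $\alpha$-minimal cut has value below $\frac{33}{32}\cdot\frac{20}{33}=\frac58$, so it also belongs to the last case. It satisfies $(3-2\kappa)^2\le100-99/\alpha$, which means $\kappa\ge\frac12+\delta$.

**2. Until the hubs are merged, the current graph has a weight-preserving automorphism that exchanges the hubs and fixes every remaining item.**

We keep the names $p$ and $q$ for the vertices that contain the original hubs. We claim that the current graph consists of the hubs and the following parts:

- some items, each joined to both hubs with weight $1$;
- possibly an edge $\{p,q\}$;
- possibly a path from $p$ to $q$ with one, two or three inner vertices, all of whose edges have weight $2N$.

This holds initially. Contracting an edge at an item removes the item and adds $1$ to the weight of $\{p,q\}$. Contracting a path edge removes one inner vertex. If it was the last one, the path disappears and $2N$ is added to the weight of $\{p,q\}$. The only other possible contraction merges the hubs. This proves the claim by induction. The required automorphism exchanges the hubs, reverses the path and fixes the items.

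We now combine the two statements. For the $j$-th item that is absorbed while the hubs are separate, let $\xi_j=1$ if it joins $p$ and $\xi_j=-1$ if it joins $q$. If the hubs merge before all items are absorbed, complete $\xi_1,\dots,\xi_N$ with independent uniform signs.

By statement 2 and symmetry, the two edges of each remaining item have equal contraction probability after every history in which the hubs are separate. Summing over these histories shows that $\xi_j$ is uniform conditional on $\xi_1,\dots,\xi_{j-1}$. So the signs are independent and uniform.

If the output separates the hubs, all items were absorbed while the hubs were separate. By statement 1, an $\alpha$-minimal output thus requires $|\sum_j\xi_j|\ge2\delta N$. By (2), this has probability at most $2e^{-2\delta^2N}$. For $\alpha=1$ we have $\delta=\frac12$, so all signs must agree, which has probability $2^{1-N}$. ∎

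## C. Proofs for the matching algorithm

**Lemma 8.** *Both sides of a normalized cut are connected.*

*Proof.* Let $W=\operatorname{vol}(V)$ and $f(x)=x(W-x)$. Suppose that a side $A$ splits into non-empty sets $A_1,A_2$ with no edges between them. Write $c_i=w(A_i,V\setminus A_i)>0$ and $x_i=\operatorname{vol}(A_i)>0$. Since $f(x_1+x_2)<f(x_1)+f(x_2)$,

$$
\operatorname{ncut}(A,V\setminus A)=\frac{W(c_1+c_2)}{f(x_1+x_2)}>\frac{W(c_1+c_2)}{f(x_1)+f(x_2)}\ge\min_i\frac{Wc_i}{f(x_i)}.
$$

So one of the cuts $(A_i,V\setminus A_i)$ is strictly better. ∎

*Proof of Theorem 4.* The first stage computes a normalized cut and chooses an edge $e$ inside one of its sides. Such an edge exists by Lemma 8 and $n\ge3$. Let $\mathcal K$ be the set of cuts of $G/e$ with two connected sides. It contains the chosen normalized cut, and $|\mathcal K|\le2^{n-2}$.

We construct a list of at most $\ell$ members of $\mathcal K$ that depends only on $G/e$ and its merged vertex, and that contains a $(1+\varepsilon)$-minimal cut of $G$. If $\ell=2^{n-2}$, we take all of $\mathcal K$. So assume that $\varepsilon>0$ and $\ell=5/\sqrt\varepsilon$.

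Write $K\in\mathcal K$ as $(A,B)$ with the merged vertex in $A$, and let $\operatorname{vol}'$ denote volume in $G/e$. Define the positive numbers

$$
x_K=\frac{\operatorname{vol}'(A)\operatorname{vol}'(B)}{w(A,B)},\qquad
y_K=\frac{\operatorname{vol}'(B)}{w(A,B)},
$$

and let $x^*$ and $y^*$ be their maxima over $\mathcal K$. By (1), the value of $K$ in $G$ is $\operatorname{vol}(V)/(x_K+2w_ey_K)$. Up to a factor independent of $K$, this equals $1/g_K(\theta^*)$, where

$$
g_K(\theta)=(1-\theta)\frac{x_K}{x^*}+\theta\frac{y_K}{y^*},\qquad
\theta^*=\frac{2w_ey^*}{x^*+2w_ey^*}\in[0,1].
$$

The second stage knows the functions $g_K$, but not $\theta^*$.

For each $\theta\in[0,1]$, let $K(\theta)$ maximize $g_K(\theta)$, with ties broken in a fixed order. Let $m(\theta)\in[-1,1]$ be the slope of $g_{K(\theta)}$. Comparing with the cuts that attain $x^*$ and $y^*$ gives

$$
g_{K(\theta)}(\theta)\ge\max\{1-\theta,\theta\}\ge\tfrac12. \tag{5}
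$$

Group the values of $\theta$ by the integer $\lfloor(\theta+m(\theta))/\sqrt\varepsilon\rfloor$. Since $\theta+m(\theta)\in[-1,2]$, there are at most $3/\sqrt\varepsilon+2\le\ell$ groups. From each group, choose one representative $\theta_0$ and put $K(\theta_0)$ on the list.

Let $\theta_0$ represent the group of $\theta^*$. Because $K(\theta_0)$ is optimal at $\theta_0$,

$$
g_{K(\theta^*)}(\theta^*)-g_{K(\theta_0)}(\theta^*)\le\big(m(\theta^*)-m(\theta_0)\big)(\theta^*-\theta_0)\le\frac\varepsilon4.
$$

The last step uses $uv\le(u+v)^2/4$, together with the fact that the sum of the two factors has absolute value below $\sqrt\varepsilon$. By (5) and $\varepsilon\le1$,

$$
g_{K(\theta_0)}(\theta^*)\ge\Big(1-\frac\varepsilon2\Big)g_{K(\theta^*)}(\theta^*)\ge\frac{g_{K(\theta^*)}(\theta^*)}{1+\varepsilon}.
$$

Since $K(\theta^*)$ is a normalized cut of $G$, the listed cut $K(\theta_0)$ is $(1+\varepsilon)$-minimal.

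Both stages compute the list and divide it into at most $2^b$ blocks, each of size at most $\lceil2^{-b}\ell\rceil$. The note names a block that contains a $(1+\varepsilon)$-minimal cut. The second stage picks a uniformly random cut from this block and contracts its two sides. ∎

*Proof of Corollary 5.* The upper bound follows from Theorem 1 and the trivial bound $1$. For the lower bound, combine Theorem 4 with $1/\lceil y\rceil\ge\min\{1,1/(2y)\}$ for $y>0$ and with $1/\ell\ge\frac15\max\{2^{-n},\sqrt\varepsilon\}$.

Success probability $1/2$ requires $2Cn^3P\ge\frac12$, and hence $b\ge\min\{n,\frac12\log_2(1/\varepsilon)\}-O(\log n)$. Conversely, $b=\lceil\log_2\ell\rceil$ gives success probability $1$ by Theorem 4. ∎
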